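# THE MEMORY COST OF EFFICIENCY IN TRANSLATION-INVARIANT STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two devices make stochastic approximation (SA) for a root in $\mathbb R^q$ asymptotically efficient when the Jacobian is unknown. Derivative estimation stores about $q^2$ numbers besides the estimate, and averaging stores $q$. We ask whether fewer will do. We study translation-invariant recursions that take one noisy evaluation per step and keep $s$ real numbers besides the estimate. First, averaging is minimal. If $s<q$ and the updates follow one semialgebraic formula with arbitrary time-varying coefficients, then the Jacobians at which the recursion is efficient with stochastically bounded query points form a null set. Second, among recursions that are linear apart from eventually inactive safeguards, the smallest worst-case inflation of the asymptotic squared residual is exactly $q/s$, for $1\le s\le q$. One recursion without tuning constants attains this factor whenever the Jacobian is Lipschitz, bounded and boundedly invertible, and the martingale noise has bounded conditional fourth moments and a limiting covariance. It needs no monotonicity or Hurwitz condition.

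## 1 INTRODUCTION

Stochastic approximation (Robbins and Monro 1951) seeks the zero $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ from observations $y_n=h(Z_n)+\varepsilon_n$, classically through the iteration

$$Z_{n+1}=Z_n-\Lambda_n y_n. \tag{1}$$

Let $H$ be the Jacobian of $h$ at $z^*$, and let $\Gamma$ be the noise covariance there. A sequence of estimates $Y_n$ is *efficient* if

$$\sqrt n\,(Y_n-z^*)\xrightarrow{D}N(0,H^{-1}\Gamma H^{-T}).$$

The gain $\Lambda_n=H^{-1}/n$ makes (1) efficient, but it requires the unknown matrix $H$.

There are two established remedies. One estimates $H$ during the run (Venter 1967; Lai and Robbins 1979; Wei 1987; Spall 2000). The other takes larger steps and averages the iterates (Ruppert 1988; Polyak and Juditsky 1992), with variants by Bather (1989) and Mokkadem and Pelletier (2011). Hashemi and Pasupathy (2012) analyze the two remedies together. They suggest that computational cost has kept derivative estimates out of averaged schemes, and they seek to free SA from a prespecified gain. Later analyses of averaging with matrix gains include Boyer and Godichon-Baggioni (2020) and An and Huo (2026).

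These works give sufficient conditions for efficiency, and each of their schemes carries at least $q$ numbers in addition to the estimate. We ask whether that storage is necessary.

Q.1 Can a recursion be efficient with less storage than averaging uses, perhaps by mixing partial averaging, partial derivative estimation and nonlinear updates?

Q.2 If only $s<q$ additional numbers are kept, how much efficiency can be guaranteed without knowing the Jacobian?

We treat translation-invariant recursions with one evaluation per step. For Q.1, Theorem 1 shows that an efficient recursion must, at almost every step, apply the exact Newton correction to whatever part of the observation it does not store. Theorem 2 deduces that the answer is no for recursions given by a fixed semialgebraic formula whose queries are bounded in probability. Within this class, averaging uses the least possible storage.

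For Q.2 we consider recursions that are eventually linear. Theorems 3 and 4 show that the best guaranteed efficiency, measured by the squared residual, is exactly $s/q$. Thus each additional stored number is worth a fraction $1/q$ of the sample. With no additional storage the worst-case loss is unbounded. A single additional scalar reduces it to the factor $q$, whatever the conditioning or the eigenvalue signs of $H$.

The closest lower bound we know is that of Ge et al. (2019). For least squares, they show that no horizon-free scalar step sequence keeps the last stochastic gradient iterate within a constant factor of optimal, uniformly in the condition number. Their setting has no additional storage. Other work bounds the number of samples or queries needed with limited *bits* of memory (Sharan, Sidford, and Valiant 2019; Marsden et al. 2022; Blanchard 2024; Menart, Nikolov, and Shamir 2026), but does not address the limiting covariance in fixed dimension. Barnes, Han, and Özgür (2020) bound the Fisher information left after each sample is quantized. Here the whole observation may be used to update the estimate. To our knowledge, neither Q.1 nor Q.2 has been answered before.

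Section 2.1 lists the assumptions. Sections 2.2 and 2.3 address Q.1, Sections 2.4 and 2.5 address Q.2, and Section 3 discusses the scope of the results.

## 2 MAIN RESULTS

A recursion with $s$ *auxiliary registers* keeps an estimate $Y_n\in\mathbb R^q$ and a vector $W_n\in\mathbb R^s$. From a fixed initial state it proceeds by

$$
\begin{aligned}
Z_n&=Y_{n-1}+\varphi_n(W_{n-1}), & y_n&=h(Z_n)+\varepsilon_n,\\
Y_n&=Y_{n-1}+f_n(W_{n-1},y_n), & W_n&=g_n(W_{n-1},y_n).
\end{aligned}\tag{2}
$$

The maps $\varphi_n,f_n,g_n$ are measurable. They may depend on a random seed $\omega$ that is independent of the noise. Neither $n$ nor $\omega$ counts as storage.

Translation invariance is expressed by the absence of $Y_{n-1}$ from the arguments of these maps. Any other points of the search space are stored as displacements from the estimate. For example, averaging with gains $\gamma_n$ has $s=q$ and

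$$\varphi_n(w)=w,\qquad f_n(w,y)=w/n,\qquad g_n(w,y)=(1-1/n)w-\gamma_ny.$$

### 2.1 Assumptions and Notation

Conditions C.1 and C.2 concern the recursion, and C.3 and C.4 concern the problem. Each theorem states which ones it uses.

*C.1 (Fixed formula.)* There are semialgebraic maps $f,g$ and vectors $a_n=a_n(\omega)$ of a fixed dimension such that $f_n=f(a_n;\cdot)$ and $g_n=g(a_n;\cdot)$.

*C.2 (Eventual linearity.)* There are affine maps $\varphi_n^\circ,f_n^\circ,g_n^\circ$, depending only on $n$ and $\omega$, with the following property. On each test problem defined below, almost surely, they give the same values in (2) as $\varphi_n,f_n,g_n$ for all large $n$.

*C.3* The Jacobian $H(z)$ of $h$ exists everywhere and is Lipschitz. Both $\|H(z)\|$ and $\|H(z)^{-1}\|$ are bounded on $\mathbb R^q$.

*C.4* Given the past, $\varepsilon_n$ has mean zero and a uniformly bounded fourth moment. Its conditional covariance converges to a nonrandom matrix $\Gamma$ almost surely on the event $\{Z_n\to z^*\}$.

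Condition C.1 allows any fixed finite combination of arithmetic operations, roots and comparisons, including clipping, normalization and matrix inversion. The coefficients $a_n$ are unrestricted. Condition C.2 covers prescribed matrix gains, momentum, weighted averaging and random linear sketches of these. Under C.3, Hadamard's theorem makes $h$ a bijection with a Lipschitz inverse (Ortega and Rheinboldt 1970).

The lower bounds use only the *test problems* $(H,z^*)$. In these, $h(z)=H(z-z^*)$ with $H$ invertible, and the $\varepsilon_n$ are independent $N(0,I)$. A recursion is *efficient at $H$* if $\sqrt n\,h(Y_n)\xrightarrow{D}N(0,I)$ on the test problem $(H,z^*)$ for every $z^*$. It has *bounded queries at $H$* if $\{Z_n\}$ is bounded in probability on each of those problems.

We measure loss by the asymptotic risk

$$\mathcal R=\sup_{c>0}\ \limsup_{n\to\infty}\ E\min\{n\|h(Y_n)\|^2,c\}.$$

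If $\sqrt n\,h(Y_n)\xrightarrow{D}N(0,\Sigma)$, then $\mathcal R=\operatorname{tr}\Sigma$. Efficiency therefore gives $\mathcal R=\operatorname{tr}\Gamma$, which equals $q$ on a test problem. Norms are Euclidean or operator norms unless marked otherwise.

### 2.2 What an Efficient Recursion Must Store

The first result requires no regularity of the maps in (2).

**Theorem 1** Suppose that (2) is efficient at $H$. Consider the test problem with $z^*$ drawn independently so that $h(Y_0)\sim N(0,I)$. There are measurable maps $\Phi_n$ such that, along a set of integers $n$ of density one,

$$y_n+(n+1)H(Y_n-Y_{n-1})-\Phi_n(\omega,W_{n-1},W_n)\xrightarrow{P}0. \tag{3}$$

*Proof.* **Step 1: an exact decomposition.** Put $e_n=h(Y_n)$ and

$$\zeta_n=y_n-H\varphi_n(W_{n-1})+(n+1)Hf_n(W_{n-1},y_n).$$

Since $y_n-H\varphi_n(W_{n-1})=e_{n-1}+\varepsilon_n$, we have $(n+1)e_n=ne_{n-1}+\zeta_n-\varepsilon_n$. Hence

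$$(n+1)e_n=S_n+M_n,\qquad S_n=\sum_{k\le n}\zeta_k,\qquad M_n=e_0-\sum_{k\le n}\varepsilon_k. \tag{4}$$

Let $\mathcal D_n=\sigma(\omega,y_1,\dots,y_n)$. These data are functions of $\omega$ and the Gaussian vectors $e_0+\varepsilon_k$, $k\le n$, each of which is uncorrelated with $M_n$. Thus $M_n\sim N(0,(n+1)I)$ is independent of $\mathcal D_n$, while $S_n$ is $\mathcal D_n$-measurable. This holds for every recursion (2).

Efficiency and dominated convergence give $\sqrt{n+1}\,e_n\xrightarrow{D}N(0,I)$. Factoring the characteristic function in (4), we obtain

$$S_n=o_P(\sqrt n). \tag{5}$$

This step is the familiar Bayesian argument behind the convolution theorem; see van der Vaart (1997).

**Step 2: the loss at each step.** Let $\mathcal X_n=\sigma(\omega,W_n,e_n)$, and define

$$D_n=M_n-E[M_n\mid\mathcal X_n],\qquad \mu_n=S_n+D_n.$$

By (4), $\mu_n$ is the conditional mean of $S_n$ given $\mathcal X_n$.

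By (5), the standard normal vector $M_n/\sqrt{n+1}$ differs from $\sqrt{n+1}\,e_n$ by $o_P(1)$. Projecting the latter on a large ball gives an $\mathcal X_n$-measurable approximation with arbitrarily small limiting mean squared error. Therefore $E\|D_n\|^2=o(n)$.

The field $\sigma(\mathcal X_{n-1},\varepsilon_n)$ contains $\mathcal X_n$, and the error in predicting $M_n$ from it is $D_{n-1}$. Orthogonality gives

$$E\|D_n\|^2=E\|D_{n-1}\|^2+E\|\mu_n-\mu_{n-1}-\zeta_n\|^2.$$

Consequently, along a set of density one,

$$\mu_n-\mu_{n-1}-\zeta_n\xrightarrow{P}0. \tag{6}$$

We restrict $n$ to this set from now on.

**Step 3: the dependence of $\mu_{n-1}$ on $e_{n-1}$.** Fix $(\omega,W_{n-1})$, and let $\nu$ be the conditional law of $S_{n-1}$. Given also $e_{n-1}=e$, this vector has a $\nu$-density

$$p_e(S)\propto\exp\{e^TS-\|S\|^2/(2n)\}.$$

Write $\mu(e)$ for its mean and $v(e)$ for the trace of its covariance. We claim that

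$$\|\mu(e')-\mu(e)\|\le\|e'-e\|\,\{v(e)+v(e')\}\exp\{2(e'-e)^T(\mu(e')-\mu(e))\}. \tag{7}$$

Let $e(t)=(1-t)e+te'$, and let $\psi(t)$ be the logarithm of the normalizing constant of $p_{e(t)}$. Then $p_{e(t)}=p_e^{1-t}p_{e'}^t/c_t$. Convexity of $\psi$ gives

$$\log c_t=\psi(t)-(1-t)\psi(0)-t\psi(1)\ge-(e'-e)^T(\mu(e')-\mu(e)).$$

The trace of a covariance is half the mean squared distance between two independent copies. Applying $x^{1-t}x'^{\,t}\le x+x'$ to the product densities therefore gives $v(e(t))\le c_t^{-2}\{v(e)+v(e')\}$. The derivative of $\mu$ is the covariance matrix, so integration over $t$ proves (7).

**Step 4: resampling the observation.** Let $y_n'$ be a conditionally independent copy of $y_n$ given $(\omega,W_{n-1},W_n,e_n)$. Use it to form $\zeta_n'$ and $e_{n-1}'=e_n-Hf_n(W_{n-1},y_n')$. Both copies have the same $\mu_n$, so (6) gives

$$\zeta_n-\zeta_n'+\mu(e_{n-1})-\mu(e'_{n-1})\xrightarrow{P}0. \tag{8}$$

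Also,

$$(n+1)(e_{n-1}-e_{n-1}')=(y_n-y_n')-(\zeta_n-\zeta_n').$$

Here $y_n-y_n'=O_P(1)$, because $e_{n-1}+\varepsilon_n=O_P(1)$. Steps 1 and 2 show that $\zeta_n$ and $\mu(e_{n-1})$ are $o_P(\sqrt n)$ and that $v(e_{n-1})=o_P(n)$. The primed variables satisfy the same bounds. The exponent in (7) is thus $o_P(1)$, and

$$\|\mu(e_{n-1})-\mu(e'_{n-1})\|\le o_P(1)\,(1+\|\zeta_n-\zeta_n'\|).$$

With (8), this yields $\zeta_n-\zeta_n'\xrightarrow{P}0$. By the symmetrization inequality, $\zeta_n$ is within $o_P(1)$ of its coordinatewise conditional median, which is a function of $(\omega,W_{n-1},W_n,e_n)$.

It remains to remove $e_n$. Given $\mathcal D_n$, its law is $N(S_n/(n+1),I/(n+1))$. By (5), replacing it with an independent $N(0,I/(n+1))$ vector changes its joint law with the data by $o(1)$ in total variation. Fubini's theorem then lets us fix that vector at a deterministic value. Absorbing $H\varphi_n(W_{n-1})$ into the resulting function proves (3). □

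The two classical remedies are the extreme cases of (3). Under averaging, $W_{n-1}$ and $W_n$ together determine the entire observation. Under Newton's gain, one may take $\Phi_n=0$.

### 2.3 Minimality of Averaging

With $s<q$, some direction $v$ of the observation goes unstored. Theorem 1 then requires knowledge of $H^{-1}v$, which consists of $q$ numbers and so does not fit in the registers either. We now make this count rigorous.

**Theorem 2** Let $s<q$ and let C.1 hold. The set of matrices $H$ at which (2) is efficient and has bounded queries has Lebesgue measure zero. Its intersection with the symmetric matrices has measure zero in that space as well.

We use the following facts about semialgebraic sets (van den Dries 1998).

- Conditions built from semialgebraic conditions with real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
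- A semialgebraic map is $C^1$ off a closed null set and does not increase dimension. The boundary of a semialgebraic subset of $\mathbb R^q$ has dimension less than $q$.
- The members of a semialgebraic family of functions of one variable are piecewise monotone, with a uniformly bounded number of pieces.

We also use a covering bound (Yomdin and Comte 2004, Chapter 5). Suppose that the members of a semialgebraic family lie in a fixed ball and have dimension at most $d$. Then each is covered by $C\eta^{-d}$ balls of radius $\eta\le1$, where $C$ depends only on the family.

**Lemma 1** Let $s<q$ and $L\ge1$. Let $F(a;w,y)\in\mathbb R^q$ and $g(a;w,y)\in\mathbb R^s$ be semialgebraic, with $w\in\mathbb R^s$ and $y\in\mathbb R^q$. There is a constant $C$ such that each $\eta\in(0,1)$ admits a number $\delta>0$ and a semialgebraic family of sets $E_a$ with these properties.

(i) The volume of $E_a$ is at most $C\eta^{q-s}$, both in the space of all $q\times q$ matrices and within the symmetric matrices.

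(ii) A matrix $K$ with $\|K\|\le L$ belongs to $E_a$ if, for some $w$ and some measurable $\Phi$,

$$\operatorname{vol}\{y\in[0,1]^q:\ \|Ky+F(a;w,y)-\Phi(g(a;w,y))\|>\delta\}\le\delta. \tag{9}$$

*Proof.* Derivatives are taken in $y$. Where $F$ and $g$ are $C^1$, select semialgebraically a unit vector $V(a,w,y)\in\ker Dg$. This is possible because $s<q$. Put $b=(DF)V$.

On lines parallel to the axes, the coordinates of $V$ are bounded and have a bounded number of monotone pieces. Hence $\int_{[0,1]^q}\|DV\|\le C_0$ uniformly in $(a,w)$. In particular, $\|DV\|\le2C_0$ on at least half of the cube.

Call a ball $B(y_0,r)\subset[0,1]^q$ *good* if $F,g,V$ are $C^1$ on it, $\|DV\|\le2C_0$ on it, and one of the following holds:

(a) $\|b(y)-b(y_0)\|\le\eta$ throughout the ball;

(b) some coordinate of $b$ stays above $L+1$, or stays below $-L-1$, throughout the ball.

For each $\eta$, there is a radius $r>0$ such that every $(a,w)$ has a good ball of that radius. To see this, cover $\mathbb R^q$ by the $2q$ half-spaces in (b) and finitely many cubes of diameter $\eta$. Among the $C^1$ points with $\|DV\|\le2C_0$, those sent by $b$ into one of these pieces have volume bounded below, independently of $(a,w)$. By the covering bound, the $r$-neighborhood of the boundary of this set has volume $O(r)$. The set therefore contains a ball of radius $r$ when $r$ is small.

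Decrease $r$ so that $2C_0r\le\eta$ and $qC_0r\le\log2$. Goodness is a single semialgebraic condition on $(a,w,y_0,\eta,r)$, so we may select $y_0$ semialgebraically in the other variables. The sets

$$\mathcal S_{a,\eta,r}=\{(V(y_0),b(y_0)):\ w\in\mathbb R^s,\ \|b(y_0)\|\le2L+2\}$$

form one bounded semialgebraic family with members of dimension at most $s$. Define

$$E_a=\{K:\ \|K\|\le L,\ \|Kv+b\|\le(L+2)\eta\text{ for some }(v,b)\in\mathcal S_{a,\eta,r}\}.$$

Cover $\mathcal S_{a,\eta,r}$ by $O(\eta^{-s})$ balls of radius $\eta$ centered in the set. The constant is independent of $a$, $\eta$ and $r$. Each ball confines $Kv$ to a ball of radius $O(\eta)$, for one unit vector $v$. On either matrix space, the map $K\mapsto Kv$ is onto $\mathbb R^q$, with singular values bounded below uniformly in $v$. Each ball thus contributes volume $O(\eta^q)$, which proves (i).

For (ii), choose $\delta\le\eta r/4$ with $3\delta<\operatorname{vol}B(0,r/2)$. Follow the flow of $V$ for time $r/2$ from $B(y_0,r/2)$. The flow stays in the good ball, preserves $g$, and has Jacobian determinant at least $e^{-qC_0r}\ge1/2$. Some trajectory therefore has both endpoints outside the exceptional set in (9).

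The values of $Ky+F$ at these endpoints differ by at most $2\delta$. Hence the average of $KV+b$ along the trajectory has norm at most $\eta$. This excludes (b). Under (a), it gives $\|KV(y_0)+b(y_0)\|\le(L+2)\eta$, so $K\in E_a$. □

*Proof of Theorem 2.* Append $n$ to $a_n$, so that $(n+1)f_n=F(a_n;\cdot)$ with $F$ semialgebraic. Fix $L$ and $\eta$, and apply Lemma 1.

Suppose that the recursion is efficient with bounded queries at $H$, and that $K=H^{-1}$ has norm at most $L$. By Theorem 1, along a set of density one,

$$Ky_n+F(a_n;W_{n-1},y_n)-K\Phi_n\big(\omega,W_{n-1},g(a_n;W_{n-1},y_n)\big)\xrightarrow{P}0.$$

Given $z^*$ and $\mathcal D_{n-1}$, the observation $y_n$ is $N(h(Z_n),I)$. The means $h(Z_n)$ remain bounded in probability after mixing over $z^*$. Outside an event of arbitrarily small probability, the density of $y_n$ is therefore bounded below on the unit cube, uniformly in $n$.

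It follows that (9) holds for $a=a_n$ and $w=W_{n-1}$ with probability tending to one along that set. Hence

$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}P(K\in E_{a_n})=1.$$

By Fatou's lemma and Lemma 1(i), the matrices $K$ with this property have volume at most $C\eta^{q-s}$ in either space. Let $\eta\downarrow0$, and take the union over integer $L$. Since inversion preserves null sets, the theorem follows. □

Averaging has $s=q$, satisfies C.1, and is efficient with bounded queries whenever $-H$ is Hurwitz (Polyak and Juditsky 1992). The threshold is therefore exact. The statement for symmetric matrices shows that it is also exact for minimizing strongly convex quadratics from noisy gradients.

### 2.4 The Loss Below the Threshold

We next quantify the loss for eventually linear recursions.

**Theorem 3** Let $0\le s\le q$ and let C.2 hold. Over the test problems $(tI,z^*)$ with $t>0$ and $z^*\in\mathbb R^q$, the supremum of $\mathcal R/q$ is at least $q/s$. It is infinite if $s=0$.

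*Proof.* Suppose that $\mathcal R\le c<\infty$ on all these problems. We show that $cs\ge q^2$.

**Step 1: reduction to a Gaussian process.** Fix $\eta\in(0,1/2)$, and put $c_1=(c+3)/\eta$ and $c_2=3c_1^2/\eta$. For $\xi\sim N(0,R)$,

$$E\min\{\|\xi\|^2,c_2\}\ge\min\{\operatorname{tr}R,c_1\}-\eta. \tag{10}$$

To check this, shrink $R$ to have trace at most $c_1$ and use $E\|\xi\|^4\le3(\operatorname{tr}R)^2$.

Let $L$ be large in terms of $q,\eta,c_1$. Draw $t$ uniformly from $\{L^{2i}:1\le i\le\lceil1/\eta\rceil\}$, put $H=tI$, and draw $z^*$ as in Theorem 1. All conditioning below includes $t$.

By C.2, there is a time $n_0$ after which the recursion departs from its affine version with probability at most $\eta/c_2$. Modify the recursion to use the affine maps at all times after $n_0$. The reverse Fatou lemma gives

$$\limsup_n E\min\{(n+1)\|e_n\|^2,c_2\}\le c+\eta.$$

By (4), the process $(e_n,W_n)_{n\ge n_0}$ is Gaussian given $\mathcal D_{n_0}$. Define

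$$P_n=\operatorname{Cov}(e_n\mid\mathcal D_{n_0},W_n),\qquad R_n=(n+1)P_n.$$

Equation (4) also gives $R_n\succeq I$. Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson 1955). Together with (10), this shows that for large $n$,

$$E\min\{\operatorname{tr}R_n,c_1\}\le c+3\eta,\qquad P(\operatorname{tr}R_n>c_1)\le\eta. \tag{11}$$

**Step 2: the information gained in one step.** Let $F_n$ and $B_n$ be the coefficients of $y$ in $f_n^\circ$ and $g_n^\circ$. Choose a matrix $V_n$ with $q-s$ orthonormal columns in $\ker B_n$, independently of $t$. Put $G=(P_{n-1}^{-1}+I)^{-1}$. Given $\mathcal D_{n_0}$ and $W_{n-1}$, Gaussian regression yields

$$e_n=\text{constant}+(G+tF_n)y_n+\xi,$$

where $\xi\sim N(0,G)$ is independent of $y_n$.

The state $W_n$ is determined by $W_{n-1}$ and $(I-V_nV_n^T)y_n$. Given these, the covariance of $y_n$ is at least $V_nV_n^T$, because of the fresh noise. Hence

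$$P_n\succeq G+GXX^TG,\qquad X=V_n+tG^{-1}F_nV_n.$$

The inverse of the right side is $G^{-1}-X(I+X^TGX)^{-1}X^T$. Writing $\sigma_i$ for the singular values of $X$, we obtain

$$\operatorname{tr}P_n^{-1}\le\operatorname{tr}P_{n-1}^{-1}+q-\ell_n,\qquad \ell_n=\sum_{i=1}^{q-s}\frac{\sigma_i^2}{1+\|G\|\sigma_i^2}\ge0. \tag{12}$$

**Step 3: a prescribed gain suits at most one scale.** Put $\beta_n=(n+1)\|F_nV_n\|$, which does not depend on $t$. We always have $\|G^{-1}\|\le n+1$. On the event $\operatorname{tr}R_{n-1}\le c_1$ we also have $\|G\|\le c_1/n$, and then:

- If $t\beta_n\le1/L$, every $\sigma_i$ is at least $1-1/L$.
- If $t\beta_n\ge L$, the largest $\sigma_i$ is at least $L/(2c_1)-1$.

In both cases $\ell_n\ge q-s-\eta$ when $L$, and then $n$, is large enough. At most one of the possible values of $t$ falls in neither case. By (11), $E\ell_n\ge(1-2\eta)(q-s-\eta)$ for large $n$. Summing (12) gives

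$$\limsup_n E\operatorname{tr}R_n^{-1}\le s+(2q+1)\eta.$$

Finally, $\operatorname{tr}R_n\operatorname{tr}R_n^{-1}\ge q^2$. The Cauchy–Schwarz inequality on the event $\{\operatorname{tr}R_n\le c_1\}$, together with (11), gives

$$q^2(1-\eta)^2\le(c+3\eta)\{s+(2q+1)\eta\}.$$

Letting $\eta\downarrow0$ completes the proof. □

### 2.5 A Recursion That Attains the Bound

We match Theorem 3 by collecting $s$ coordinates of the residual at a time. The difficulty is to multiply them by $H^{-1}$ with no room for a matrix, or even for another vector.

Feeding a register back through the observations multiplies it by $\exp(\tau H_{ab})$, for any chosen entry $H_{ab}$ and number $\tau$. Linear combinations of products of these exponentials approximate $H^{-1}$, and they can be accumulated directly in the estimate. The idea of computing a function of many inputs in very few registers is borrowed from Ben-Or and Cleve (1992). Probing alternately on both sides of the estimate goes back, in root finding, to Venter (1967).

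Write $\langle A,H\rangle=\sum_{a,b}A_{ab}H_{ab}$. The functions $\exp\langle A,\cdot\rangle$ span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, there are functions

$$\Psi_j(H)=\sum_{l=1}^{p_j}C_{j,l}\exp\langle A_{j,l},H\rangle,\qquad C_{j,l},A_{j,l}\in\mathbb R^{q\times q},$$

that converge to $H^{-1}$ uniformly on compact sets of invertible matrices. By repeating members of the sequence, we arrange that

$$p_j+\sum_l(\|C_{j,l}\|+\|A_{j,l}\|)=o(\log j). \tag{13}$$

Put $A_{j,0}=0$ and

$$m_j=\lceil\exp(j^{0.9})\rceil,\qquad T_j=q\sum_{i\le j}m_i,\qquad \delta_j=qm_j/T_j\asymp j^{-0.1},$$

$$\rho_j=j^{-0.8},\qquad\lambda_j=j^{0.7},\qquad N_j=\lceil j^{-0.1}m_j\rceil.$$

Let $u_1,\dots,u_q$ be the coordinate vectors, and let $[x]_\rho$ clip each coordinate of $x$ to $[-\rho,\rho]$. Let $J$ run through the $q$ cyclic shifts of $\{1,\dots,s\}$, counted with multiplicity. The corresponding coordinate projections satisfy $\sum_J\Pi_J=sI$.

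Epoch $j$ has one round for each $J$. In that round the registers are labelled $w_i$, $i\in J$, and the following operations are performed.

1. **Collect.** Query the current estimate $Y$ a total of $m_j$ times. Accumulate the mean of coordinate $i$ of the observations in $w_i$. Then clip every register at $\rho_j$.

2. **Transfer.** For each $i\in J$, and then for $l=1,\dots,p_j$, do (a) followed by (b).

   (a) For each pair $(a,b)$, put $\tau=(A_{j,l}-A_{j,l-1})_{ab}$ and run the following steps for $k=1,\dots,N_j$:
   $$Z=Y+(-1)^k\lambda_jw_iu_b,\qquad w_i\leftarrow w_i+\frac{(-1)^k\tau}{\lambda_jN_j}\,u_a^Ty. \tag{14}$$

   (b) Query $Y$, ignore the observation, and set $Y\leftarrow Y-(\delta_j/s)\,C_{j,l}u_i\,[w_i]_1$.

This recursion has the form (2) and satisfies C.1. Its coefficients depend only on $q$, $s$ and the step number.

**Theorem 4** Let $1\le s\le q$, and let C.3 and C.4 hold. Almost surely, $Y_n\to z^*$, $Z_n\to z^*$, and clipping is active only finitely often. In particular, the recursion satisfies C.2. With $H=H(z^*)$,

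$$\sqrt n\,(Y_n-z^*)\xrightarrow{D}N(0,H^{-1}\Sigma_sH^{-T}),\qquad \Sigma_s=\frac q{s^2}\sum_J\Pi_J\Gamma\Pi_J.$$

Consequently $\mathcal R=(q/s)\operatorname{tr}\Gamma$.

*Proof.* **Step 1: one round.** The clipping in (b), together with (13), bounds the movement of $Y$ in each epoch. Hence $\|h(Y)\|=O(j)$ throughout epoch $j$.

Consider a run of $N$ noise terms, with constant or alternating signs. By C.4 and Burkholder's inequality, its largest partial sum exceeds $j^{0.3}\sqrt N$ in norm with probability $O(j^{-1.2})$. Epoch $j$ has $o(\log j)$ collection and transfer runs. By the Borel–Cantelli lemma, almost surely all runs in all late epochs obey this bound. We work on such a path until Step 3.

At the start of a round, put $r=h(Y)$ and $H^\circ=H(Y)$. After collection, the registers hold

$$x=\Pi_J[r+\bar\varepsilon]_{\rho_j},$$

where the mean noise satisfies $\|\bar\varepsilon\|\le j^{0.3}m_j^{-1/2}$.

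In (14), split $y$ into $h(Z)-h(Y)$ and $h(Y)+\varepsilon$. The estimate $Y$ is fixed during the run and the signs alternate. The cumulative contribution of the second part to $w_i$ is therefore at most $|\tau|b_j$, where

$$b_j=O\Big(\frac{j+j^{0.3}\sqrt{N_j}}{\lambda_jN_j}\Big)=O(j^{-0.35}m_j^{-1/2}).$$

We take $b_j$ to be a constant multiple of the last expression.

The first part changes $w_i$ by $O(|\tau w_i|/N_j)$ per step. Gronwall's inequality and (13) show that all registers stay below $\bar w=j^{o(1)}(\|x\|+b_j)$ in absolute value during the transfer. Since $\bar w\to0$, the clipping in (b) is eventually inactive. Moreover, $Y$ moves by at most $\delta_jj^{o(1)}\bar w$ during the round.

Because the Jacobian is Lipschitz, the first part contributes, more precisely,

$$\frac{\tau}{N_j}\big\{H^\circ_{ab}w_i+O(\lambda_j\bar w^2)\big\}$$

per step. Apply Gronwall's inequality again, using $(1+\tau H^\circ_{ab}/N_j)^{N_j}=e^{\tau H_{ab}^\circ}+O(j^{o(1)}/N_j)$. At the $l$th use of (b), this gives

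$$w_i=x_i\exp\langle A_{j,l},H^\circ\rangle+O\big(j^{o(1)}(b_j+\lambda_j\|x\|^2)\big).$$

Sum the updates of $Y$ and expand $h$ to first order. The residual at the end of the round is

$$r^+=r-\frac{\delta_j}s\Big\{H^\circ\Psi_j(H^\circ)x+O\big(j^{o(1)}(b_j+\lambda_j\|x\|^2)\big)\Big\}. \tag{15}$$

**Step 2: convergence.** By C.3, $H^\circ$ stays in a compact set of invertible matrices, so $H^\circ\Psi_j(H^\circ)\to I$. Also $\lambda_j\|x\|=O(j^{-0.1})$. Since clipping is Lipschitz, (15) gives

$$r^+=r-\frac{\delta_j}s\Pi_J[r]_{\rho_j}+o(\delta_j\|[r]_{\rho_j}\|)+O(jm_j^{-1/2}).$$

Let $r_j$ be the residual at the end of epoch $j$. Composing the $q$ rounds, and using $\delta_j\to0$, we get

$$r_j=r_{j-1}-\delta_j[r_{j-1}]_{\rho_j}+o(\delta_j\|[r_{j-1}]_{\rho_j}\|)+O(jm_j^{-1/2}).$$

For $\delta\le1$ we have $\|r-\delta[r]_\rho\|_1=\|r\|_1-\delta\|[r]_\rho\|_1$. Also $\|[r]_\rho\|_1\ge\min\{\|r\|_1,\rho\}$. Hence, for large $j$,

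$$\|r_j\|_1\le\|r_{j-1}\|_1-0.9\,\delta_j\min\{\|r_{j-1}\|_1,\rho_j\}+O(jm_j^{-1/2}).$$

The last term is summable, while $\sum\delta_j\rho_j=\infty$. Thus $\|r_{j-1}\|_1\le\rho_j$ infinitely often. Once this holds at a large $j$ it persists, because $\rho_{j+1}/\rho_j=1-O(1/j)$.

For large $j$ we have $1-0.9\,\delta_j\le(1-\delta_j)^{1/2}=(T_{j-1}/T_j)^{1/2}$. Multiplying by $\sqrt{T_j}$ and summing gives

$$\|r_j\|=O(j^3T_j^{-1/2}). \tag{16}$$

The same bound holds for $r$ and $x$ in every round. It is smaller than every power of $1/j$. Therefore all clipping eventually stops, and both $Y_n$ and $Z_n$ converge to $z^*$.

**Step 3: the limit law.** By (13) and (16), we may replace $H^\circ$ by $H$ in (15) and discard the quadratic term, at a cost of $o(\delta_jT_j^{-1/2})$. Also $j^{o(1)}b_j=o(T_j^{-1/2})$. Thus, almost surely,

$$r^+=r-\frac{\delta_j}sH\Psi_j(H)\Pi_J(r+\bar\varepsilon)+o(\delta_jT_j^{-1/2}).$$

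Put $U_j=T_jr_j$. Composing the rounds gives

$$U_j=(I+o(\delta_j))U_{j-1}-\frac qs\sum_k(I+o(1))\Pi_{J(k)}\varepsilon_k+o(\delta_j\sqrt{T_j}). \tag{17}$$

The sum runs over the collection steps of epoch $j$, and $J(k)$ is the block in use at step $k$. The matrix coefficients are deterministic, and the bound on the last term holds almost surely.

Since $\sum_{i<l\le j}\delta_l\le\log(T_j/T_i)$, the product of the leading matrices over epochs $i+1,\dots,j$ has norm $O((T_j/T_i)^{1/4})$. For each fixed $c>0$, this product tends to $I$ uniformly over $i$ with $T_i\ge cT_j$.

Now iterate (17). The initial term and the remainders contribute $o(\sqrt{T_j})$ almost surely. By martingale orthogonality, replacing the matrix weights of the terms $\Pi_{J(k)}\varepsilon_k$ by $I$ has mean squared cost $o(T_j)$. Hence

$$\sqrt{T_j}\,r_j=-\frac{q}{s\sqrt{T_j}}\sum_k\Pi_{J(k)}\varepsilon_k+o_P(1),$$

where the sum now runs over all $T_j$ collection steps so far. Each of the $q$ blocks occupies a fraction $1/q$ of these steps. Condition C.4 gives convergence of the conditional covariances and the Lindeberg condition. The martingale central limit theorem (Hall and Heyde 1980) yields $\sqrt{T_j}\,r_j\xrightarrow{D}N(0,\Sigma_s)$.

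Finally, let step $n$ lie in epoch $j$. The transfers in that epoch take $o(m_j)$ steps and $\delta_j\to0$, so $n/T_j\to1$. In each round $x=O_P(m_j^{-1/2})$. By Step 1, the movement of $Y$ within the epoch is therefore

$$O_P(j^{o(1)}\delta_jm_j^{-1/2})=o_P(T_j^{-1/2}).$$

Thus $\sqrt n\,h(Y_n)\xrightarrow{D}N(0,\Sigma_s)$, and the delta method gives the stated limit. Since $\sum_J\Pi_J=sI$, we have $\operatorname{tr}\Sigma_s=(q/s)\operatorname{tr}\Gamma$. □

The test problems satisfy C.3 and C.4, so Theorems 3 and 4 together answer Q.2.

**Corollary 1** For $1\le s\le q$,

$$\min_{\text{recursions}}\ \sup_{\text{problems}}\ \frac{\mathcal R}{\operatorname{tr}\Gamma}=\frac qs.$$

The minimum is over recursions (2) with $s$ auxiliary registers that satisfy C.2. The supremum is over problems that satisfy C.3 and C.4 with $\Gamma\ne0$.

## 3 CONCLUDING REMARKS

Among translation-invariant recursions with a fixed semialgebraic formula and bounded queries, the second vector kept by averaging cannot be shortened by even one coordinate without losing efficiency at almost every Jacobian. Among eventually linear recursions, keeping $s\le q$ auxiliary coordinates guarantees exactly the fraction $s/q$ of full efficiency.

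The results have limits. Storage is counted in real numbers, and the lower bounds rely on translation invariance and on fresh noise at each evaluation. The factor $q/s$ is proved optimal only under C.2. For general nonlinear formulas, Theorem 2 excludes exact efficiency but does not bound the size of the loss. Finally, the recursion of Section 2.5 shows what is attainable asymptotically, and we make no claim about its performance at moderate sample sizes.
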